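# The Minimax Rate for Learning with Sparsely Permuted Data in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two files are linked with errors, up to $k$ of $n$ responses are attached to the wrong covariates. The usual remedy is to treat these records as outliers. We determine what this remedy loses, for a fixed number $d\ge2$ of bounded covariates, Gaussian noise of known variance, and a worst-case permutation. Every design with non-degenerate one-dimensional projections forces an error in the regression coefficient of order at least
$$n^{-1/2}\,(1+k/\sqrt n)^{1-1/(2d-1)}.$$
For generic designs, and $k$ at most a small constant times $n$, a fractional posterior conditioned on $2d-1$ approximate moment equations attains this rate without knowing $k$. A small constant fraction of mismatches then permits error $n^{-1/(4d-2)}$, whereas the outlier relaxation has minimax error at least of order $\log^{-4}n$. For $k\le n^{5/6}$, we also find the exponent of the rate for every design density on the unit ball at which a natural moment index is finite, and show that no polynomial gain is possible otherwise. The lower bound combines a theorem of Borsuk–Ulam type with van der Waerden's inequality for permanents.

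## I. Introduction

Record linkage rarely pairs every response with its own covariates. A standard model for the linked file is
$$\mathbf y=\Pi X\beta+\xi,\qquad \xi\sim\mathrm N_n(0,\sigma^2I_n),\qquad \Pi\in\mathcal P_{n,k}.\tag{1}$$
Here $X$ is a fixed $n\times d$ matrix with rows $x_i$, and $\mathcal P_{n,k}$ is the set of permutation matrices that move at most $k$ indices. Linkage errors may be related to the covariates, so $\Pi$ is treated as an unknown parameter with no assumed distribution.

Chakraborty and Datta [1] study two formulations of this problem. The first keeps the permutation. The second replaces $(\Pi-I)X\beta$ by an arbitrary sparse vector, so that mismatches become outliers. They prefer the first because it is exact and yields an estimate of $\Pi$. This raises a more basic question: how accurately can $\beta$ be estimated under (1), and does keeping the permutation help?

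For generic designs it helps by a polynomial factor once $k$ is polynomially larger than $\sqrt n$. The size of the gain is set by a topological obstruction.

### A. Related works

Slawski and Ben-David [2] introduced the outlier approach to (1). For Gaussian designs they obtained error of order $\sqrt{d/n}+\sqrt{k/n}$, up to logarithms. Sharper analyses of robust regression replace the second term by $k/n$, again up to logarithms [3]. Optimal rates for contaminated responses are derived in [4], and for mean shifts in a location model in [5]. None of these bounds exploits the fact that the corruption is a permutation. The contraction rate stated in [1] concerns the mean vector $\Pi X\beta$, and its square is of order $(k\log n)/n$. Inference under random mismatches is developed in [6], and finite-sample inference for sparse permutations in [7].

For fully shuffled data, permutation-invariant moments were used in [8], [9], and we borrow this idea. Azadkia and Balabdaoui [10] obtain root-$n$ rates at a fixed, suitably identified $\beta$. Gong, Wu and Xu [11] show for Gaussian designs that $\beta$ can be estimated even when no positive fraction of the pairs can be matched. Our bounds are uniform in $\beta$ and track $k$.

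The comparison of Gaussian mixtures through their moments follows [12]. The exponent $1/(4d-2)$ also occurs for mixtures with $d$ components [12], [13], but there $d$ counts atoms. Approximate independence under a hidden permutation has been proved by second-moment methods in [14]–[16]. We need a version with non-identically distributed records, and prove it by a different argument.

### B. Our contributions

Throughout, $d\ge2$ is fixed and $\sigma$ is known, so we take $\sigma=1$. Write
$$\varepsilon=k/n,\qquad \rho_r=n^{-1/2}(1+k/\sqrt n)^{1-1/r}.$$

1. Our main result, Theorem 2, shows that the minimax error is at least of order $\rho_{2d-1}$ for every regular design. It is of exactly this order for generic designs when $k\le\varepsilon_0n$, for a constant $\varepsilon_0>0$.
2. The upper bound is attained by a fractional posterior that requires neither $k$ nor any sampling of permutations (Theorem 1).
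3. Theorem 3 treats non-generic designs. For i.i.d. rows with a density on the unit ball and $k\le n^{5/6}$, a single index of that density determines the exponent.
4. The outlier relaxation has minimax error at least of order $\varepsilon/\log^4n$ (Theorem 4).

## II. Proposed methodology

For $b,v\in\mathbb R^d$, put
$$m_j(b)=\frac1n\sum_i(x_i^\top b)^j,\qquad g_j(b,v)=\frac1n\sum_i(x_i^\top b)^{j-1}x_i^\top v,$$
$$\gamma_r(X)=\min_{\|b\|=\|v\|=1}\ \max_{1\le j\le r}|g_j(b,v)|.$$
Thus $\gamma_r(X)>0$ exactly when $(m_1,\dots,m_r)$ has an injective derivative at every $b\neq0$.

We call $X$ **$(L,\lambda)$-regular** if all $\|x_i\|\le1$ and, for every unit vector $b$, the Hankel matrix $(m_{j+l}(b))_{0\le j,l\le L}$ has smallest eigenvalue at least $\lambda$. For $L\ge1$ this implies $X^\top X\succeq\lambda nI$.

For a law $P$ on the unit ball, define $g_j^P$ and $\gamma_r(P)$ by replacing averages with expectations. The **index** $r(P)$ is the least $r$ with $\gamma_r(P)>0$, or $\infty$ if there is none.

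Suppose $P$ has a density. Its Hankel matrices are then positive definite, uniformly in $b$ by compactness. Hence, for each $L$, i.i.d. rows from $P$ are $(L,\lambda)$-regular with probability tending to one, for some $\lambda>0$. Also $\gamma_r(X)\to\gamma_r(P)$ almost surely.

### A. Model and prior specification

Let $\mathrm{He}_j$ be the monic Hermite polynomials, and put $\hat m_j=n^{-1}\sum_i\mathrm{He}_j(y_i)$. Since $\mathbb E\,\mathrm{He}_j(\mu+\xi_1)=\mu^j$, the statistic $\hat m_j$ is unbiased for $m_j(\beta)$ whatever $\Pi$ is. For $T\ge1$, define
$$\mathcal M_T=\big\{b:\ |\hat m_j-m_j(b)|\le T(1+\|b\|)^{j-1}n^{-1/2}\ \text{ for } 1\le j\le r\big\}.$$
We take a flat prior and a fixed $\alpha\in(0,1]$. In the spirit of coarsening [17], we condition on approximate agreement with the data:
$$\pi_\alpha(b\mid\mathbf y)\propto\exp\big(-\tfrac\alpha2\|\mathbf y-Xb\|^2\big)\,\mathbf 1\{b\in\mathcal M_T\}.\tag{2}$$
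Let $\hat\beta$ be a mode of (2), and let $\tilde b$ be the least squares estimator. If $\mathcal M_T$ is null, we define the posterior and its mode arbitrarily. When $k$ is known, we also use the confidence set
$$\mathcal C_T=\{b\in\mathcal M_T:\ \|b-\tilde b\|\le2\varepsilon\|b\|/\lambda+Tn^{-1/2}\}.$$

### B. Posterior computation

The posterior (2) is the law $\mathrm N(\tilde b,(\alpha X^\top X)^{-1})$ restricted to $\mathcal M_T$. It depends on the data only through $X^\top\mathbf y$, the $\hat m_j$, and the moment tensors of $X$ up to order $r$. For fixed $d$ and $r$, these take $O(n)$ operations. The mode then minimizes a quadratic over a semialgebraic subset of $\mathbb R^d$, with a number of constraints and degrees that do not depend on $n$.

### C. Alternative problem formulation

The relaxation considered in [1], [2] is
$$\mathbf y=X\beta+\mathbf f+\xi,\qquad \|\mathbf f\|_0\le k.\tag{3}$$
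It contains (1), but it discards the identity $\mathbb E\hat m_j=m_j(\beta)$.

## III. Theoretical guarantees

Let $\mathcal R(X,k)$ be the infimum of all $\rho$ for which some estimator $\check\beta$ satisfies
$$\sup_{\beta\in\mathbb R^d,\ \Pi\in\mathcal P_{n,k}}\mathbb P(\|\check\beta-\beta\|>\rho)\le\tfrac14.$$
Define $\mathcal R_{\rm out}(X,k)$ in the same way for (3). Constants $c,C,n_0$ depend only on the quantities fixed in each statement. We write $\varphi$ for the standard normal density.

We use Le Cam's two-point bound in the following form. If priors on the nuisance parameter bring the laws of $\mathbf y$ under $\beta^0$ and $\beta^1$ within total variation $1/4$, then the minimax error is at least $\|\beta^0-\beta^1\|/2$. Taking $\Pi=I$ gives $\mathcal R\ge cn^{-1/2}$ whenever all $\|x_i\|\le 1$.

### A. Posterior contraction in the proposed formulation

**Theorem 1.** *Fix $r\ge2$, $\lambda,\gamma>0$ and $\alpha\in(0,1]$. There is $\varepsilon_0>0$ such that the following holds. Let $X$ be $(1,\lambda)$-regular with $\gamma_r(X)\ge\gamma$, and let $k\le\varepsilon_0n$. For every $\beta$, $\Pi\in\mathcal P_{n,k}$ and $T\ge1$, with probability at least $1-C/T^2$,*
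$$\pi_\alpha\big(\|b-\beta\|>C(T+t)\rho_r\mid\mathbf y\big)\le Ce^{-\alpha\lambda t^2/4}\quad\text{for all }t\ge0.$$
*On the same event, $\beta\in\mathcal C_T$, and every point of $\mathcal C_T\cup\{\hat\beta\}$ is within $CT\rho_r$ of $\beta$.*

*Proof.* Write $s=\|\beta\|$. We have $\|X^\top(\Pi-I)X\beta\|\le2ks$ and $\mathrm{Var}(\hat m_j)\le C(1+s)^{2j-2}/n$. By Chebyshev's inequality, with probability at least $1-C/T^2$,
$$\beta\in\mathcal M_{T/2}\qquad\text{and}\qquad\|\tilde b-\beta\|\le2\varepsilon s/\lambda+Tn^{-1/2}.$$
We work on this event. It gives $\beta\in\mathcal C_T$. It also implies that $\mathcal M_T$ contains a ball of radius $cn^{-1/2}$ around $\beta$.

Put $z=\sqrt n(b-\tilde b)$ and $z_0=\sqrt n\|\beta-\tilde b\|$. In the variable $z$, the normalizing constant of $\exp(-\alpha\|X(b-\tilde b)\|^2/2)$ on $\mathcal M_T$ is at least $ce^{-\alpha(z_0+1)^2/2}$. The integral over $\|z\|>R$ is at most $Ce^{-\alpha\lambda R^2/4}$. Take $R=2\lambda^{-1/2}(z_0+1)+t$. Outside posterior mass $Ce^{-\alpha\lambda t^2/4}$, we obtain
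$$b\in\mathcal M_T,\qquad\|b-\beta\|\le C_1\varepsilon s+C(T+t)n^{-1/2},\tag{4}$$
where $C_1$ depends only on $\lambda$. The mode satisfies (4) with $t=0$, because $\|X(\hat\beta-\tilde b)\|\le\|X(\beta-\tilde b)\|$. So does every $b\in\mathcal C_T$, by the triangle inequality, once $\varepsilon_0\le\lambda/4$.

Consider any $b$ satisfying (4). Either $\|b-\beta\|\le2C(T+t)n^{-1/2}$, which suffices, or $b=\beta+\eta sv$ with $\|v\|=1$ and $\eta\le2C_1\varepsilon$. In the second case, expansion gives
$$\big|m_j(b)-m_j(\beta)-j\eta s^jg_j(\beta/s,v)\big|\le2^j\eta^2s^j.$$
Therefore, whenever $\eta\le2^{-r-1}\gamma$,
$$|m_j(b)-m_j(\beta)|\ge\gamma\eta s^j/2\quad\text{for some }j\le r.\tag{5}$$
This applies if $\varepsilon_0$ is small. Since $b,\beta\in\mathcal M_T$, we also have
$$|m_j(b)-m_j(\beta)|\le CT(1+s)^{j-1}n^{-1/2}\quad\text{for all }j\le r.\tag{6}$$
Combining (5), (6) and $\eta\le2C_1\varepsilon$,
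$$\|b-\beta\|=\eta s\le CT\big(n^{-1/2}+\min\{\varepsilon s,\ n^{-1/2}s^{1-r}\}\big).\tag{7}$$
The minimum is at most $(\varepsilon s)^{1-1/r}(n^{-1/2}s^{1-r})^{1/r}\le\rho_r$. ∎

### B. Sparse permutations that conceal a change in $\beta$

The responses have two kinds of features that might reveal $\beta$: their individual laws, and the dependence that a permutation creates among them. We first show that the dependence can be hidden.

We use two classical facts. Every positive $N\times N$ matrix is a diagonal rescaling of a doubly stochastic matrix [18]. Every doubly stochastic matrix has permanent at least $N!/N^N$ [19]. These facts were combined to bound permanents in [20].

**Lemma 1.** *For $i,j\in[N]$, let $P_{ij}$ be a probability law with density $1+K_{ij}$ with respect to a product law $Q_i\otimes Q_j'$. Under $Q=\bigotimes_iQ_i\otimes\bigotimes_jQ_j'$, write the coordinates as $Y_i,Y_j'$, and put*
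$$h_i=\frac1N\sum_j\mathbb E[K_{ij}\mid Y_i],\qquad h_j'=\frac1N\sum_i\mathbb E[K_{ij}\mid Y_j'],$$
$$V=\max_{i,j}\mathbb EK_{ij}^2+\sum_i\mathbb Eh_i^2+\sum_j\mathbb Eh_j'^2.$$
*Let $P$ be the law obtained by drawing a uniform permutation $\pi$, and then drawing the pairs $(Y_i,Y'_{\pi(i)})\sim P_{i\pi(i)}$ independently. Then*
$$\mathrm{TV}(P,Q)\le Q\big(\max_{i,j}|K_{ij}|>1/8\big)+C\sqrt V.$$

*Proof.* The likelihood ratio is $\Lambda=\mathrm{per}(A)/N!$, where $A_{ij}=1+K_{ij}$. Since $\mathrm{TV}(P,Q)=\mathbb E_Q(1-\Lambda)_+$, a lower bound on $\Lambda$ suffices.

Suppose $\max|K_{ij}|\le1/8$. Write $A_{ij}=r_iS_{ij}c_j$ with $S$ doubly stochastic. For any doubly stochastic $B$, the inequality $\sum B_{ij}\log(B_{ij}/S_{ij})\ge0$ gives
$$\log\Lambda\ge\sum_i\log r_i+\sum_j\log c_j-N\log N\ge\sum_{i,j}B_{ij}\log\frac{A_{ij}}{NB_{ij}}.$$
Let $a_i$, $a_j'$ and $\bar a$ be the row means, column means and overall mean of $K$. Put $e_{ij}=a_i+a_j'-\bar a$ and $B_{ij}=(A_{ij}-e_{ij})/N$. Then $B$ is doubly stochastic, $NB_{ij}\ge1/2$, and $|e_{ij}|\le3/8$. Using $\log(1+x)\ge x-Cx^2$ for $|x|\le3/4$, we get
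$$\log\Lambda\ge N\bar a-C\Big(\sum_ia_i^2+\sum_ja_j'^2\Big).$$

Under $Q$, given $Y_i$, the terms of $a_i$ are independent. Hence $\sum_i\mathbb Ea_i^2\le V$, and the same holds for the columns. Next,
$$N\bar a=\sum_ih_i+\sum_jh_j'+\frac1N\sum_{i,j}K_{ij}^\circ,$$
where $K_{ij}^\circ$ is $K_{ij}$ minus its two conditional means. All these terms are orthogonal, so $\mathbb E(N\bar a)^2\le V$. The claim follows from $1-\Lambda\le-\log\Lambda$ and $\mathrm{TV}\le1$. ∎

The next lemma realizes prescribed marginal laws by an exact permutation. We use three-cycles because the matrix $D$ need not be symmetric.

**Lemma 2.** *Fix $\theta\in(0,1)$. Let $u\in[-w,w]^n$, where $w\le2$, $0<p\le1/4$ and $pw\le n^{-\theta}$. Let $D$ be an $n\times n$ matrix with zero row and column sums and $|D_{ij}|\le p/3$. Put*
$$\nu_i=(1-p)\delta_{u_i}+\frac1n\sum_j(p+D_{ij})\delta_{u_j},\qquad Q_i=\nu_i*\varphi.$$
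*For $n\ge n_0$, there is a random permutation $\Pi$, independent of $\xi$, that moves at most $2pn$ indices in expectation and satisfies*
$$\mathrm{TV}\Big(\mathrm{Law}(\Pi u+\xi),\ \bigotimes_iQ_i\Big)\le Cn^{-\theta}.$$

*Proof.* Split $[n]$ uniformly at random into $N=\lfloor n/3\rfloor$ ordered triples, leaving at most two indices fixed. Independently for each triple $(i,j,l)$, replace the means $(u_i,u_j,u_l)$ by $(u_j,u_l,u_i)$ with probability
$$q_{ijl}=p+D_{ij}+D_{jl}+D_{li}\in[0,2p].$$
At most $2pn$ indices move in expectation.

Let $P_{ijl}$ be the resulting law of the three responses. The same formula defines a law on $\mathbb R^3$ when indices repeat. Since $n^{-1}\sum_lq_{ijl}=p+D_{ij}$, the first marginal of $P_{ijl}$, averaged over $(j,l)\in[n]^2$, is exactly $Q_i$. The same holds in the other two positions by cyclic symmetry.

*Size of the densities.* Consider $P_{ijl}$, its marginals, their averages over omitted indices, and the $Q_i$. Each has a density with respect to the corresponding product of unpermuted normal laws. That density is at least $1/2$, and differs from $1$ by at most $Cpw\,e^{C\|y\|_1}$, where $y$ has at most three coordinates.

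In both applications of Lemma 1 below, it follows that $|K|\le Cpw\,e^{C\|y\|_1}$ and $\mathbb EK^2\le C(pw)^2$. Under the reference laws, all coordinates are at most $2+2\sqrt{\log n}$ in absolute value, except with probability $2/n$. On that event, $|K|\le1/8$ for $n\ge n_0$.

*Centering errors.* Fix an index and its position in its triple, and let $Q_*$ be its target law. For a pair $e\in[n]^2$ in the other two positions, let $1+H(e)$ be the density, with respect to $Q_*$, of the marginal at the fixed index. In $L^2(Q_*)$ we have $\sum_eH(e)=0$ and $\|H(e)\|\le Cpw$.

Let $e_1,\dots,e_N$ be the pairs occupying those two positions in the random triples. Any two of them are within total variation $C/n$ of two independent uniform elements of $[n]^2$. Therefore
$$\mathbb E\Big\|\frac1N\sum_{a=1}^NH(e_a)\Big\|^2\le\frac{C(pw)^2}n.\tag{8}$$

*Removing the two matchings.* Let $I_1,I_2,I_3$ be the sets of indices in the three positions. Condition on these sets and on the matching $\pi:I_1\to I_2$. Let $\bar P_{ij}$ be the marginal of $P_{ijl}$ on its first two coordinates, averaged over $l\in I_3$.

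Apply Lemma 1 with the pairs $(i,\pi(i))$ as rows, with laws $\bar P_{i\pi(i)}$, and with the indices $l\in I_3$ as columns, with laws $Q_l$. The row terms $h_i$ vanish. By (8), $V$ has expectation at most $C(pw)^2$. At an average cost of $C(pw+1/n)$ in total variation, we may thus replace the law of the triples by
$$\bigotimes_{i\in I_1}\bar P_{i\pi(i)}\otimes\bigotimes_{l\in I_3}Q_l.$$

Now average over $\pi$, and apply Lemma 1 to the $\bar P_{ij}$ with reference laws $Q_i,Q_j$. The row and column terms are conditional expectations, given $I_1,I_2,I_3$, of the averages in (8). By Jensen's inequality, the cost is again $C(pw+1/n)$. Each leftover index costs at most $Cpw$. ∎

It remains to match the individual laws. The following proposition shows that agreement of the *global* moments is enough to match the moments of *every record*.

**Proposition 1.** *Fix $L\ge1$ and $\lambda>0$. There is $c_0>0$ such that the following holds for $n\ge n_0$ and every $(L,\lambda)$-regular $X$. Suppose $0<s=\|\beta^0\|\le1$ and $\|\beta^1-\beta^0\|=\eta s$. Put $\Delta_j=m_j(\beta^1)-m_j(\beta^0)$. If*
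$$\eta\le c_0\varepsilon,\qquad\max_{j\le L}|\Delta_j|\le c_0n^{-1/2},\qquad\eta s^{L+1}\le c_0n^{-1/2},$$
*then $\mathcal R(X,k)\ge\eta s/2$.*

*Proof.* Assume $\eta>0$, and put $u=X\beta^0$ and $u'=X\beta^1$. Let $G$ be the Hankel matrix at $\beta^0/s$, and define
$$\mathcal K(t,t')=\sum_{j,l=0}^Lt^j(G^{-1})_{jl}\,t'^{\,l}.$$
This kernel reproduces polynomials of degree at most $L$ under the empirical law of the $u_j/s$. Set
$$D^\circ_{ij}=\mathcal K(u_i'/s,u_j/s)-\mathcal K(u_i/s,u_j/s),$$
and obtain $D$ from $D^\circ$ by subtracting its column means. Regularity gives $|D_{ij}|\le C_2\eta$. The reproducing property gives
$$\frac1n\sum_jD_{ij}u_j^l=(u_i')^l-u_i^l-\Delta_l,\qquad0\le l\le L.\tag{9}$$
The case $l=0$ shows that the row sums of $D$ also vanish.

Let $p=3C_2\eta$. For small $c_0$, we have $p\le\varepsilon/100$. Define the probability measures
$$\nu_i^0=(1-p)\delta_{u_i}+\frac1n\sum_j\big(p+(1-p)D_{ij}\big)\delta_{u_j},\qquad\nu_i^1=(1-p)\delta_{u_i'}+\frac pn\sum_j\delta_{u_j'}.$$
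By (9), their $l$th moments differ by exactly $\Delta_l$, for every $i$ and every $l\le L$.

Fix $i$. Let $a$ be the mean of $\nu_i^0$, and put $\zeta_l=\int(t-a)^l\,d(\nu_i^1-\nu_i^0)$. For $l\le L$, we have $|\zeta_l|\le Cc_0n^{-1/2}$. For $l>L$, the bounds $|u_j'-u_j|\le\eta s$ and $|D_{ij}|\le C_2\eta$ give $|\zeta_l|\le C\eta\,l(3s)^l$.

By Jensen's inequality, $(\nu_i^0*\varphi)(y+a)\ge e^{-1/2}\varphi(y)$. The expansion $\varphi(y-t)=\varphi(y)\sum_l\mathrm{He}_l(y)t^l/l!$ then yields
$$\chi^2(\nu_i^1*\varphi\,\|\,\nu_i^0*\varphi)\le e^{1/2}\sum_{l\ge1}\frac{\zeta_l^2}{l!}\le\frac{Cc_0^2}n.$$
For small $c_0$, the two product laws are therefore within total variation $1/10$.

Since $\eta\le1$, we have $\eta s\le(\eta s^{L+1})^{1/(L+1)}\le n^{-1/(2L+2)}$. Lemma 2 thus applies under both hypotheses, with $w=2s$ and $\theta=1/(2L+3)$. By Markov's inequality, each resulting permutation moves more than $k$ indices with probability at most $1/50$. On that event, replace it by the identity.

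We obtain two priors on $\mathcal P_{n,k}$ whose data laws are within total variation $1/10+2/50+Cn^{-\theta}\le1/4$. ∎

### C. The minimax rate

The exponent comes from the following theorem of Borsuk–Ulam type. Results of this kind on products of spheres are classical [21], and we include the short proof.

**Lemma 3.** *Let $F_1,\dots,F_{2d-2}$ be continuous real functions of $(b,v)\in S^{d-1}\times S^{d-1}$, all odd in $v$. Suppose $d-1$ of them are even in $b$ and the other $d-1$ are odd in $b$. Then they have a common zero.*

*Proof.* The mod 2 cohomology ring of $\mathbb{RP}^{d-1}\times\mathbb{RP}^{d-1}$ is $\mathbb F_2[a,e]/(a^d,e^d)$, where $a$ comes from the $b$ factor and $e$ from the $v$ factor. The functions that are even in $b$ are sections of a line bundle with first Stiefel–Whitney class $e$. The others are sections of a line bundle with class $a+e$.

By the Whitney product formula, the direct sum has top class
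$$e^{d-1}(a+e)^{d-1}=a^{d-1}e^{d-1}\ne0.$$
A bundle with a nowhere vanishing section has zero top class [22, §4]. ∎

**Theorem 2.** *Fix $d\ge2$ and $\lambda,\gamma>0$, and let $n\ge n_0$.*

*(a) For every $(2d-2,\lambda)$-regular $X$ and every $0\le k\le n$,*
$$\mathcal R(X,k)\ge c\,n^{-1/2}(1+k/\sqrt n)^{1-1/(2d-1)}.$$

*(b) If in addition $\gamma_{2d-1}(X)\ge\gamma$ and $k\le\varepsilon_0n$, then $\mathcal R(X,k)$ is of exactly this order.*

*(c) Every law $P$ with a density on the unit ball has $r(P)\ge2d-1$. Equality holds on a set of densities that is open and dense in total variation. For such $P$, i.i.d. rows satisfy the design conditions of (a) and (b) with probability tending to one, for some $\lambda,\gamma>0$ depending on $P$.*

*Proof.* (a) For $k<\sqrt n$, the bound $\mathcal R\ge cn^{-1/2}$ suffices. Otherwise take a small constant $c_1$, and put
$$\tau=c_1\varepsilon,\qquad t=c_1(k/\sqrt n)^{-1/(2d-1)},\qquad F_j(b,v)=m_j(b+\tau v)-m_j(b-\tau v).$$
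Each $F_j$ is odd in $v$, and $F_j(-b,v)=(-1)^{j+1}F_j(b,v)$. By Lemma 3, the functions $F_1,\dots,F_{2d-2}$ have a common zero $(b,v)$.

The vectors $\beta^0=t(b-\tau v)$ and $\beta^1=t(b+\tau v)$ then have $\Delta_j=0$ for all $j\le2d-2$. They also satisfy $s\le2t$, $\eta\le4\tau$, and $\eta s^{2d-1}\le Cc_1n^{-1/2}$. Proposition 1, with $L=2d-2$, gives $\mathcal R\ge t\tau\ge c\rho_{2d-1}$.

(b) Apply Theorem 1 with $r=2d-1$ and a large constant $T$.

(c) The functions $g_j^P$ have the same parities as the $F_j$. Lemma 3 therefore gives $\gamma_{2d-2}(P)=0$. Openness holds because $\gamma_{2d-1}(P)$ is continuous in total variation.

For density, let $\mathcal T$ be the space of tuples of symmetric tensors of orders $1,\dots,2d-1$. For fixed unit vectors $b,v$, the equations $g_j^P(b,v)=0$ are $2d-1$ independent linear conditions on the moment tensors of $P$. Their solutions form a vector bundle over $S^{d-1}\times S^{d-1}$, with total dimension $\dim\mathcal T-1$. Its projection to $\mathcal T$ is therefore Lebesgue null.

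Now multiply the density of $P$ by $1+q$, where $q$ is a small polynomial of degree at most $2d-1$ with $\mathbb E_Pq=0$. The nonconstant monomials of degree at most $2d-1$ have a nonsingular covariance matrix under $P$. The perturbed moment tensors thus fill an open subset of $\mathcal T$, and almost every such $q$ gives index $2d-1$. The last assertion follows from the convergence noted in Section II. ∎

**Remark (intercepts).** A constant column violates regularity, but it can be handled separately. Add an unknown intercept to (1), and suppose $\sum_ix_i=0$. Then $m_1\equiv0$, and Lemma 3 applies to $F_2,\dots,F_{2d-1}$. Hence $\mathcal R\ge c\rho_{2d}$ for $(2d-1,\lambda)$-regular $X$.

If also $\gamma_{2d}(X)\ge\gamma$ and $k\le\varepsilon_0n$, the procedure applied to the $y_i-\bar y$ attains this rate. Indeed, centering leaves $\tilde b$ unchanged. It alters $\hat m_j$, relative to the model without an intercept, by $O_P((1+\|\beta\|)^{j-1}n^{-1/2})$.

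We next turn to non-generic designs. Define the modulus
$$\omega_r(\delta)=\sup\Big\{\|\beta-\beta'\|:\ \|\beta\|\le1,\ \|\beta-\beta'\|\le\delta\|\beta\|,\ \max_{j\le r}|m_j(\beta)-m_j(\beta')|\le n^{-1/2}\Big\}.$$

**Theorem 3.** *(a) Fix $r\ge2$ and $\lambda,\gamma>0$. If $X$ is $(r,\lambda)$-regular, $\gamma_r(X)\ge\gamma$, $k\le\varepsilon_0n$ and $n\ge n_0$, then*
$$c\big(n^{-1/2}+\omega_r(c\varepsilon)\big)\le\mathcal R(X,k)\le C\big(n^{-1/2}+\omega_r(C\varepsilon)\big).$$

*(b) Let the rows be i.i.d. from a law $P$ with a density on the unit ball, and let $k=k_n\le n^{5/6}$. If $r(P)<\infty$, then $\mathcal R(X,k)\asymp\rho_{r(P)}$ with probability tending to one. If $r(P)=\infty$, then for each fixed $r$ we have $\mathcal R(X,k)\ge c_r\rho_r$ with probability tending to one. The constants depend on $P$.*

*(c) For such $P$, $r(P)=\infty$ if and only if $\mathbb E_P[x^\top v\mid x^\top b]=0$ for some unit vectors $b,v$.*

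*Proof.* (a) Take a pair that is feasible for $\omega_r(c\varepsilon)$. By (5), it satisfies $\eta s^r\le Cn^{-1/2}$. After both vectors are multiplied by a small constant, Proposition 1 applies with $L=r$. This gives the lower bound.

For the upper bound, return to the proof of Theorem 1 with $b=\hat\beta$ and $T$ constant. By (7), the error is at most $Cn^{-1/2}$ unless $s<1$ and $\eta\le C\varepsilon$. In that case, (6) shows that $(\beta,\hat\beta)/C$ is feasible for $\omega_r(C\varepsilon)$.

(b) The upper bound is Theorem 1. For the lower bound, assume $k\ge\sqrt n$ and fix a finite $r$ with $2\le r\le r(P)$. Choose unit vectors $b,v$ with $g_j^P(b,v)=0$ for all $j<r$. Their empirical counterparts satisfy $g_j(b,v)=O_P(n^{-1/2})$.

Take $\tau=c_1\varepsilon$ and $t=c_1(k/\sqrt n)^{-1/r}$, and let $\beta^0,\beta^1=t(b\mp\tau v)$. Only odd powers of $\tau$ occur in $\Delta_j$, and cubic terms occur only for $j\ge3$. Hence, for $j<r$,
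$$|\Delta_j|\le Ct\tau|g_j(b,v)|+C(t\tau)^3.$$
Since $t\tau\le c_1^2n^{-1/6}$, the right side is at most $c_0n^{-1/2}$ with probability tending to one, provided $c_1$ is small. Proposition 1, with $L=r-1$, gives $\mathcal R\ge t\tau\ge c\rho_r$.

(c) The common zero sets of $g_1^P,\dots,g_r^P$ are nested and compact. Thus $r(P)=\infty$ exactly when a single pair $(b,v)$ annihilates every $g_j^P$. Polynomials are dense in $C[-1,1]$, so this is the stated condition. ∎

### D. The minimax rate in the alternative formulation

The following bound uses a moment-matching construction of the kind familiar from mean-shift models [5].

**Theorem 4.** *If all $\|x_i\|\le1$, $1\le k\le n$ and $n\ge n_0$, then $\mathcal R_{\rm out}(X,k)\ge c\,\varepsilon/\log^4n$.*

*Proof.* Let $J=\lceil\log n\rceil$, and let $U$ be the uniform law on $[-1,1]$. The Legendre polynomials $\ell_j$ give the reproducing kernel
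$$\mathcal K(t,t')=\sum_{j\le J}(2j+1)\ell_j(t)\ell_j(t').$$
Since $|\ell_j|\le1$ and $|\ell_j'|\le j(j+1)/2$ on $[-1,1]$, we have $|\partial_t\mathcal K|\le(J+1)^4$ there.

Put $p=\varepsilon/100$. Take $\beta^0=0$, any $\beta^1$ of norm $p/(J+1)^4$, and $u=X\beta^1$. Under the two hypotheses, draw the response means independently from
$$(1-p)\delta_0+\big[p+(1-p)(\mathcal K(u_i,t)-\mathcal K(0,t))\big]U(dt)\qquad\text{and}\qquad(1-p)\delta_{u_i}+pU.$$
These are probability measures on $[-1,1]$ with the same first $J$ moments. By the Hermite expansion, their Gaussian convolutions are within total variation $(\sum_{l>J}1/l!)^{1/2}=o(1/n)$.

Under either hypothesis, more than $k$ shifts are nonzero with probability at most $1/100$. Set $\mathbf f=0$ on that event, and apply Le Cam's bound. ∎

**Corollary 1.** *Under the assumptions of Theorem 2(b), and for $k\ge\sqrt n$,*
$$\frac{\mathcal R_{\rm out}(X,k)}{\mathcal R(X,k)}\ge\frac{c\,(k/\sqrt n)^{1/(2d-1)}}{\log^4n}.$$

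## IV. Performance evaluation

Our evaluation is analytic. The table gives the order of the minimax error for generic designs.

| Mismatches | Model (1), $d=2$ | Model (1), $d=3$ | Lower bound for (3) |
|---|---|---|---|
| $k\le\sqrt n$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $k=n^{3/4}$ | $n^{-1/3}$ | $n^{-3/10}$ | $n^{-1/4}/\log^4n$ |
| $k=\varepsilon_0n$ | $n^{-1/6}$ | $n^{-1/10}$ | $1/\log^4n$ |

The gain depends on the shape of the design law. Let $Z,W$ be independent and uniform on $[-1,1]$, and take
$$x=\tfrac14\big(1+Z,\ W+a\,\ell_2(Z)\big),\qquad|a|\le1.$$
The equation $g_1^P=0$ forces $v=\pm e_2$, and then $g_2^P=0$ forces $b=\pm e_1$. At this pair, $g_3^P$ is a nonzero multiple of $a$.

Every $a\ne0$ therefore has index 3 and rate $n^{-1/2}(1+k/\sqrt n)^{2/3}$ for $k\le\varepsilon_0n$. At $a=0$ the index is infinite. By Theorem 3(b), the permutation structure then gives no polynomial gain for $k\le n^{5/6}$. The same is true for any design density on the unit ball with independent centered coordinates, or with spherical symmetry.

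Our results do not cover growing $d$, unbounded designs or unknown $\sigma$. For $k>\varepsilon_0n$ we prove only the lower bound.
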